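\documentclass[10pt]{article}

\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\mes}{\mathcal{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cell}{\mathcal{C}}
\newcommand{\vel}{\mathcal{V}}
\newcommand{\BR}{\mathrm{BR}}

\title{Monotone first order mean field games with Gevrey data: fictitious play on finite populations and solution in polylogarithmic time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article we study the cost of computing the equilibrium of a first order Mean Field Game (MFG) in fixed dimension. The Lagrangian is uniformly convex, the couplings are given by smooth kernels and are monotone, but not necessarily potential, and the initial distribution has a density on a box. The value function may have shocks. We prove that, if the data are analytic or Gevrey and can be evaluated in polynomial time, then the equilibrium can be computed with error $\varepsilon$ in a number of bit operations which is polynomial in $\log(1/\varepsilon)$. If Gevrey is weakened to $C^\infty$, the cost is $O(\varepsilon^{-\theta})$ for every $\theta>0$. The method is a fictitious play among finitely many weighted agents, whose initial positions are recomputed at every round. We also show that, if the discrete initial distribution is fixed in advance, as in finite MFGs on a grid, the worst case error cannot decay faster than the inverse square of the number of states.
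\end{abstract}

\section{Introduction}
The theory of Mean Field Games (MFGs), due to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}, describes Nash equilibria of dynamic games with a continuum of small and identical agents. When the dynamics are deterministic, the equilibrium solves a first order system made of a Hamilton-Jacobi equation and a continuity equation. Smooth data do not lead to a smooth solution. The value function develops shocks, the optimal velocity jumps across them, and their location is one of the unknowns. This is the main obstacle in the numerical analysis of these games.

Semi-Lagrangian schemes for first order MFGs are studied in \cite{CamS,CarS,CCS}. Our starting point is the work of Hadikhanloo and Silva \cite{HS}, continued in \cite{GS} for control-affine dynamics. They replace the continuous game by finite MFGs, in the sense of Gomes, Mohr and Souza \cite{GMS}, and show that the equilibria converge, up to subsequences, when the grid is refined. They also show that each finite game, if monotone, is solved by fictitious play, a learning procedure brought to MFGs in \cite{CH,Had}. Both results are qualitative, and so they do not say how large the finite game must be, or how much work a prescribed accuracy requires. The quantitative results that we know of for related approximations give algebraic rates: see \cite{LiuP} for a Lagrangian discretization of potential games and \cite{CG} for vanishing viscosity. See also \cite{MO} for a numerical analysis under the different assumption of displacement monotonicity, and \cite{NS}, where the smoothness of the coupling is exploited by expanding it in Fourier modes.

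Our contribution is to prove that shocks do not limit the speed of convergence. We work in fixed dimension, with a uniformly convex Lagrangian, monotone couplings defined by kernels, and a bounded initial density on a box (assumptions {\bf(H1)}-{\bf(H2)} below). Suppose that we are given polynomials approximating the data with error $2^{-n}$. The main result, Theorem \ref{main}, states that the equilibrium can then be computed with error $O(2^{-n/2})$, in a time which is polynomial in $n$ and in the size of these polynomials. Thus, up to a polynomial, solving the game is no harder than writing down its data. The error is measured uniformly for the optimal cost and in the mean for the trajectories. The algorithm also returns finitely many weighted agents which form an approximate equilibrium and generate almost the same costs as the continuum. For analytic or Gevrey data that can be evaluated in polynomial time, both the number of these agents and the number of bit operations needed for an error $\varepsilon$ are polynomial in $\log(1/\varepsilon)$ (Corollary \ref{gevrey}). We assume no potential structure, no smallness and no nondegeneracy of the shocks. To the best of our knowledge, no method was known to converge faster than algebraically for this class of games. Such a speed is impossible if the initial distribution is discretized once and for all (Proposition \ref{lower}).

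The proof rests on two facts. First, an agent chooses her initial velocity in a discontinuous way, but afterwards she follows a smooth differential equation. As a consequence, the costs generated by the population stay holomorphic in time, in a region that we control over all the rounds of the fictitious play. Second, once the flow is replaced by a polynomial, the discontinuous choice becomes a semialgebraic function, and such functions admit positive cubature formulas which can be computed in a time polynomial in their description and in the number of digits (Theorem \ref{cubature}). For a fixed semialgebraic set, volumes are computed to high precision in \cite{LMS}, and practical high order rules are built in \cite{Saye}. We need a bound which is also polynomial in the degree, so we give a proof. It uses the cylindrical decomposition of Collins \cite{Col}, the subdivision at zeros of a high derivative found in \cite{BP}, and the logarithmic subdivisions of \cite{Yom} (see also \cite{BN}).

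The result is a statement about complexity. The exponent of the polynomial is large and grows quickly with the dimension, and we do not claim that the algorithm is efficient in practice. Local couplings are not covered.

The article is organized as follows. In Section \ref{problem} we state the problem and the assumptions, and we prove the lower bound for fixed grids. Section \ref{fp} contains auxiliary estimates on the fictitious play. In Section \ref{semialg} we construct the cubature formulas. In Section \ref{finite} we define the fictitious play on finite populations and prove the main result.

\section{The first order Mean Field Game problem}\label{problem}

After rescaling, we take the time horizon equal to $1$ and the initial distribution $m_0$ supported in $Q:=[0,1]^d$. Let $\Gamma:=C([0,1];\R^d)$, with the uniform norm. We denote by $d_1$ the Kantorovich-Rubinstein distance, both on $\mes_1(\R^d)$ and on $\mes_1(\Gamma)$. For $\xi\in\mes_1(\Gamma)$ we write $\xi(t)$ for the image of $\xi$ by $\gamma\mapsto\gamma(t)$. Given $\ell:\R^d\to\R$ and $f,g:\R^d\times\mes_1(\R^d)\to\R$, set
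$$
J(\gamma,\xi):=\int_0^1\big[\ell(\dot\gamma(t))+f(\gamma(t),\xi(t))\big]\dd t+g(\gamma(1),\xi(1)),\qquad
u_\xi(x):=\inf_{\gamma\in W^{1,2},\ \gamma(0)=x}J(\gamma,\xi).
$$
Let $\mes_{m_0}(\Gamma)$ be the set of $\eta\in\mes_1(\Gamma)$ with $\eta(0)=m_0$ and $\int\|\dot\gamma\|_{L^2}^2\dd\eta<\infty$. We write $J(\eta,\xi):=\int J(\gamma,\xi)\dd\eta(\gamma)$ and, for $\eta\in\mes_{m_0}(\Gamma)$,
$$
G(\eta,\xi):=J(\eta,\xi)-\int u_\xi\dd m_0\ \geq 0 .
$$

\begin{definition}
A MFG equilibrium is a measure $\xi^*\in\mes_{m_0}(\Gamma)$ such that $G(\xi^*,\xi^*)=0$.
\end{definition}

This is the notion used in \cite{HS}, where its relation with the system of Lasry and Lions is explained. The function $u_{\xi^*}$ is the value function at time $0$, and $\xi^*(t)$ is the distribution of the agents at time $t$.

We fix positive integers $d$, $d'$, $C_0$, and we set $Z:=[0,1]^{d'}$ and $\Lambda:=[-C_0-1,C_0+1]^{d'}$. Throughout the article we make the following assumptions.\medskip\\
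{\bf(H1)} (i) The function $\ell$ is $C^3$, with $C_0^{-1}\mathrm{Id}\leq\nabla^2\ell\leq C_0\mathrm{Id}$ and $|\ell(0)|+|\nabla\ell(0)|+\|\nabla^3\ell\|_\infty\leq C_0$.\smallskip\\
(ii) For $h=f,g$ we have
\begin{equation}\label{coupling}
h(x,m)=\int_Z\Phi_h\Big(x,z,\int K_h(x,z,y)\dd m(y)\Big)\dd z,
\end{equation}
where $K_h:\R^d\times Z\times\R^d\to\R^{d'}$ and $\Phi_h:\R^d\times Z\times\Lambda\to\R$ have $C^3$ norms at most $C_0$.\smallskip\\
(iii) The measure $m_0$ has a density $\rho$ on $Q$, which is continuous on $Q$ and bounded by $C_0$.\medskip\\
{\bf(H2)} For $h=f,g$ and all $m,m'\in\mes_1(\R^d)$, we have $\int[h(x,m)-h(x,m')]\dd(m-m')(x)\geq0$.

\begin{remark}
The usual nonlocal couplings are of this type. One example is $h(x,m)=h_0(x)+\int k(x,y)\dd m(y)$, where the symmetric part of $k$ is a positive semidefinite kernel and its antisymmetric part is arbitrary. Another one is $h(x,m)=\int_B\chi(x-z)\Psi(z,\chi*m(z))\dd z$, where $B$ is a box, $\chi$ is even and $\Psi(z,\cdot)$ is nondecreasing.
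\end{remark}

The letters $C$ and $c$ denote positive constants which depend only on $(d,d',C_0)$ and may change from line to line. Differentiating \eqref{coupling}, we get
\begin{equation}\label{lip}
\|h(\cdot,m)\|_{C^2}\leq C,\qquad \|h(\cdot,m)-h(\cdot,m')\|_{C^1}\leq Cd_1(m,m'),\qquad h=f,g.
\end{equation}
In particular, the assumptions of \cite[Theorem 4.1]{HS} hold with $q=2$, and hence an equilibrium exists.

The infimum defining $u_\xi(x)$ is attained, and every minimizer satisfies $\nabla\ell(\dot\gamma)=-p_\gamma$, where
\begin{equation}\label{adjoint}
p_\gamma(t):=\nabla_xg(\gamma(1),\xi(1))+\int_t^1\nabla_xf(\gamma(s),\xi(s))\dd s .
\end{equation}
Thus $|\dot\gamma|\leq R_0$ for an integer constant $R_0$, and $(Y,V)=(\gamma,\dot\gamma)$ solves
\begin{equation}\label{EL}
\dot Y=V,\qquad \dot V=\nabla^2\ell(V)^{-1}\nabla_xf(Y,\xi(t)).
\end{equation}
We set $B_r:=[-r,r]^d$, $\vel:=B_{R_0}$ and $W:=Q\times\vel$. Along \eqref{EL} the time derivative of $\nabla\ell(V)$ is bounded. Therefore there is an integer constant $R$ such that, for every $\xi$, all the solutions of \eqref{EL} starting in $W$ stay in $B_{R-2}\times B_{R-2}$.

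In the finite MFGs of \cite{HS}, the measure $m_0$ is replaced by a discrete measure $M_0$ which does not depend on the costs. The next result shows that this step alone limits the accuracy, even if the data are analytic and each agent solves her problem exactly.

\begin{proposition}\label{lower}
Let $\ell(v)=|v|^2/2$, $f=0$ and $\rho=1$, and let $u^a$ be the optimal cost for $g(x,m)=2\cos(x_1-a)$. There is an absolute constant $c>0$ such that, for every probability measure $M_0$ on $Q$ with $N$ atoms,
$$
\max_{a\in[-1,2]}\Big|\int u^a\dd(M_0-m_0)\Big|\geq cN^{-2}.
$$
\end{proposition}
\begin{proof}
We have $u^a(x)=U(x_1-a)$, where $U(r):=\min_y\{(y-r)^2/2+2\cos y\}$. The function $U$ is $2$-Lipschitz and $U(r+s)+U(r-s)-2U(r)\leq s^2$. For $r=0$ the minimum is attained at two points $\pm y_0$, with $0<y_0\leq2$, so that $U(s)+U(-s)-2U(0)\leq-2y_0s+s^2$ for $s>0$. The derivative of $a\mapsto\int u^a\dd m_0$ is $U(-a)-U(1-a)$, which is $4$-Lipschitz. Let $E(a):=\int u^a\dd(M_0-m_0)$ and let $a_0$ be the first coordinate of an atom of mass at least $1/N$. Then
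$$
E(a_0+s)+E(a_0-s)-2E(a_0)\leq-2y_0s/N+5s^2 .
$$
The choice $s=y_0/(5N)$ gives $\max_{[-1,2]}|E|\geq y_0^2/(20N^2)$.
\end{proof}

\section{Fictitious play with a constant weight}\label{fp}

In this auxiliary section we bound the number of rounds that will be needed. We follow the Lyapunov argument of \cite{Had} and \cite[Section 3]{HS}, but with a constant weight and inexact best responses. For second order MFGs, weights that do not vanish are known to give linear rates (see \cite{LP,YCLZ}). The first lemma takes the place of parabolic regularity. It integrates the oscillation of the gradient of a semiconcave function, an idea used in optimal transport (see e.g.\ \cite{CDM}).

\begin{lemma}\label{growth}
Let $\xi\in\mes_1(\Gamma)$. For almost every $x$ there is a unique minimizer $\gamma^\xi_x$ of $J(\cdot,\xi)$ starting at $x$. Let $\BR(\xi)$ be the image of $m_0$ by $x\mapsto\gamma^\xi_x$. Then, for all $\eta\in\mes_{m_0}(\Gamma)$,
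$$
d_1(\eta,\BR(\xi))\leq\int\|\gamma-\gamma^\xi_{\gamma(0)}\|_\infty\dd\eta(\gamma)\leq C\sqrt{G(\eta,\xi)}.
$$
\end{lemma}
\begin{proof}
Write $u=u_\xi$ and regard $J(\gamma,\xi)$ as a function of $(x,\dot\gamma)\in\R^d\times L^2$, where $x=\gamma(0)$. Its gradient is $(p_\gamma(0),\nabla\ell(\dot\gamma)+p_\gamma)$, which is $C$-Lipschitz. Since $|p_\gamma(0)|\leq C$, the function $u$ is $C$-Lipschitz. Set $\kappa(\gamma):=J(\gamma,\xi)-u(x)$ and $\zeta:=\nabla\ell(\dot\gamma)+p_\gamma$. A gradient step in $\dot\gamma$ lowers the cost by at least $c\|\zeta\|_{L^2}^2$, and so
\begin{equation}\label{almostEL}
\dot\gamma=(\nabla\ell)^{-1}(\zeta-p_\gamma),\qquad \dot p_\gamma=-\nabla_xf(\gamma,\xi(t)),\qquad \|\zeta\|_{L^2}\leq C\sqrt{\kappa(\gamma)}.
\end{equation}
Translating $\gamma$ by $y\in\R^d$ gives, for a constant $C_1$,
\begin{equation}\label{translate}
u(x+y)\leq u(x)+\kappa(\gamma)+p_\gamma(0)\cdot y+C_1|y|^2 .
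\end{equation}
Suppose that $u$ is differentiable at $x$. If $\kappa(\gamma)=0$, then \eqref{translate} forces $p_\gamma(0)=\nabla u(x)$, and \eqref{almostEL} determines $\gamma$. This proves the uniqueness and the measurability of $\gamma^\xi_x$. For a general $\gamma$, Gronwall's lemma yields
\begin{equation}\label{gronwall}
\|\gamma-\gamma^\xi_x\|_\infty\leq C\big(|p_\gamma(0)-\nabla u(x)|+\sqrt{\kappa(\gamma)}\big).
\end{equation}
Let $\Theta(x,y):=u(x)+\nabla u(x)\cdot y+C_1|y|^2-u(x+y)$. It is nonnegative, by \eqref{translate} applied to $\gamma^\xi_x$, and \eqref{translate} reads $(\nabla u(x)-p_\gamma(0))\cdot y\leq\kappa(\gamma)+\Theta(x,y)$. Hence, for $s>0$ and each vector $\mathbf e_i$ of the canonical basis,
$$
s\,|(\nabla u(x)-p_\gamma(0))\cdot\mathbf e_i|\leq\kappa(\gamma)+\Theta(x,s\mathbf e_i)+\Theta(x,-s\mathbf e_i).
$$
The last two terms add up to $2C_1s^2+2u(x)-u(x+s\mathbf e_i)-u(x-s\mathbf e_i)$. The integral of this nonnegative function over $Q$ is at most $Cs^2$, because $s\mapsto\int_Qu(x+s\mathbf e_i)\dd x$ has a $C$-Lipschitz derivative. Since $\rho\leq C_0$ and $\int\kappa\dd\eta=G(\eta,\xi)$, we obtain
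$$
\int|p_\gamma(0)-\nabla u(\gamma(0))|\dd\eta(\gamma)\leq C\big(G(\eta,\xi)/s+s\big).
$$
We conclude by minimizing over $s$ and integrating \eqref{gronwall}.
\end{proof}

By \eqref{lip} and {\bf(H2)}, for $\eta,\eta',\xi,\xi'\in\mes_{m_0}(\Gamma)$ we have
\begin{align}
|J(\eta,\xi)-J(\eta',\xi)-J(\eta,\xi')+J(\eta',\xi')|&\leq Cd_1(\eta,\eta')\,d_1(\xi,\xi'),\label{cross}\\
J(\xi,\xi)-J(\xi',\xi)-J(\xi,\xi')+J(\xi',\xi')&\geq0.\label{mono}
\end{align}

\begin{lemma}\label{perturb}
The equilibrium $\xi^*$ is unique and, for all $\eta,\xi,\xi'\in\mes_{m_0}(\Gamma)$,
$$
d_1(\xi,\xi^*)^2\leq CG(\xi,\xi),\qquad G(\eta,\xi')\leq2G(\eta,\xi)+Cd_1(\xi,\xi')^2 .
$$
\end{lemma}
\begin{proof}
Lemma \ref{growth} gives $\BR(\xi^*)=\xi^*$. By \eqref{mono}, $G(\xi,\xi^*)\leq J(\xi,\xi)-J(\xi^*,\xi)\leq G(\xi,\xi)$. The first inequality, and with it the uniqueness, follow from Lemma \ref{growth}. For the second one, let $\eta':=\BR(\xi')$. By \eqref{cross} and Lemma \ref{growth},
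$$
G(\eta,\xi')=J(\eta,\xi')-J(\eta',\xi')\leq G(\eta,\xi)-G(\eta',\xi)+Cd_1(\xi,\xi')\big(\sqrt{G(\eta,\xi)}+\sqrt{G(\eta',\xi)}\big),
$$
and we apply Young's inequality.
\end{proof}

\begin{proposition}\label{linear}
There is a constant $\lambda\in(0,1)$, with $1/\lambda$ a power of two, with the following property. Let $\xi_0\in\mes_{m_0}(\Gamma)$ be carried by constant curves, let $\beta\geq0$, and suppose that for $0\leq j\leq j^*$
$$
\eta_j\in\mes_{m_0}(\Gamma),\qquad G(\eta_j,\xi_j)\leq\beta,\qquad \xi_{j+1}=(1-\lambda)\xi_j+\lambda\eta_j .
$$
Then $d_1(\xi_{j^*},\xi^*)^2+G(\eta_{j^*},\xi^*)\leq C\big(\exp(-\lambda j^*/2)+\beta\big)$.
\end{proposition}
\begin{proof}
Let $\phi_j:=G(\xi_j,\xi_j)$. We have $\phi_0\leq C$ and
$$
\phi_{j+1}=(1-\lambda)\big[J(\xi_j,\xi_{j+1})-J(\eta_j,\xi_{j+1})\big]+G(\eta_j,\xi_{j+1}).
$$
Since $\xi_{j+1}-\xi_j=\lambda(\eta_j-\xi_j)$, inequality \eqref{mono} shows that the bracket is at most $J(\xi_j,\xi_j)-J(\eta_j,\xi_j)\leq\phi_j$. By Lemmas \ref{perturb} and \ref{growth},
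$$
G(\eta_j,\xi_{j+1})\leq2\beta+C\lambda^2d_1(\eta_j,\xi_j)^2\leq2\beta+C_2\lambda^2(\phi_j+\beta),
$$
with $C_2$ independent of $\lambda$. If $C_2\lambda\leq1/2$, then $\phi_{j+1}\leq(1-\lambda/2)\phi_j+3\beta$, so that $\phi_{j^*}\leq C(\exp(-\lambda j^*/2)+\beta)$. The two inequalities of Lemma \ref{perturb} complete the proof.
\end{proof}

\section{Cubature for semialgebraic functions}\label{semialg}

From now on, time means the number of bit operations and size means the length of a binary description. The polynomials handled by an algorithm have rational coefficients and a bounded number of variables, and they are written with all their coefficients up to their degree. Sums, products, compositions, derivatives and integrals over boxes of such polynomials are computed exactly in polynomial time.

A \emph{formula} is a Boolean combination of sign conditions on polynomials. A semialgebraic function is given by a formula for its graph. A \emph{cylindrical decomposition} of $\R^k$ is a finite partition into cells, defined by induction on $k$. The cylinder over each cell of a cylindrical decomposition of $\R^{k-1}$ is cut into the disjoint graphs of finitely many continuous functions and the bands that they delimit. We use the following result of Collins \cite{Col} (see also \cite[Chapters 5 and 11]{BPR}).

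\begin{theorem}[Collins]\label{collins}
For fixed $k$, each of the following tasks can be done in polynomial time.\smallskip\\
{\rm(i)} Given a formula preceded by quantifiers, with at most $k$ real variables in all, find an equivalent formula without quantifiers.\smallskip\\
{\rm(ii)} Given finitely many polynomials in $k$ variables, find formulas for the cells of a cylindrical decomposition of $\R^k$ such that each polynomial has a constant sign, $+$, $-$ or $0$, on each cell.
\end{theorem}

By (i) and bisection, a point of a known box which is the only solution of a formula can be computed to any number of digits in polynomial time. We also recall Markov's inequality: if $P$ has degree at most $N$ and $B$ is a box with sides of length at least one, then $\|\partial_iP\|_{L^\infty(B)}\leq2N^2\|P\|_{L^\infty(B)}$. Iterating it, we get, for $y\in B$ and complex $\zeta$,
\begin{equation}\label{markov}
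|P(y+\zeta)|\leq\sum_\alpha\frac{|\partial^\alpha P(y)|}{\alpha!}|\zeta^\alpha|\leq\exp\Big(2N^2\sum_i|\zeta_i|\Big)\|P\|_{L^\infty(B)} .
\end{equation}

We begin with a one-dimensional rule which requires no bound on the derivatives of the integrand.

\begin{lemma}\label{rule}
Let $b\geq1$ be an integer and $r:=b+3$. In time polynomial in $b$ one can compute rational nodes $s_l\in(0,1)$ and rational weights $\omega_l\geq0$, with $\sum_l\omega_l=1$, such that
$$
\Big|\int_0^1F(y)\dd y-\sum_l\omega_lF(s_l)\Big|\leq2^{-b}
$$
for every $F\in C^r((0,1))$ such that $|F|\leq1$ and $F^{(r)}$ is monotone.
\end{lemma}
\begin{proof}
Let $\varsigma(y):=\min(y,1-y)$ and $0<s<\varsigma(y)/r$. The forward and backward differences of order $r$ of $F$ at $y$, with step $s$, are bounded by $2^r$. They are equal to $s^rF^{(r)}(y_+)$ and $s^rF^{(r)}(y_-)$, for some $y_-\leq y\leq y_+$. By monotonicity, $F^{(r)}(y)$ lies between $F^{(r)}(y_-)$ and $F^{(r)}(y_+)$. Hence
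$$
|F^{(r)}(y)|\leq\big(2r/\varsigma(y)\big)^r\leq r!\,\big(6/\varsigma(y)\big)^r .
$$
Cut each interval $[2^{-i-1},2^{-i}]$, $1\leq i<r$, and its reflection about $1/2$, into $16$ equal parts. On each part $I$, Taylor's formula shows that $F$ is within $(6/16)^r\leq2^{-r}$ of a polynomial $P$ of degree less than $r$. In particular $|P|\leq2$ on $I$.

The Gauss rule with $r$ nodes on $I$ has positive weights and is exact for $P$. Its nodes and weights are defined by formulas involving a Legendre polynomial, so we can round them to $O(r)$ digits in polynomial time. We keep the nodes in $I$ and the weights nonnegative with sum $|I|$. By Markov's inequality, this can be done with an error at most $2^{-r}|I|$ for every such $P$. The error for $F$ on $I$ is then at most $3\cdot2^{-r}|I|$. On the two remaining intervals, of length $2^{-r}$, we use the midpoint rule. The total error is at most $7\cdot2^{-r}\leq2^{-b}$.
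\end{proof}

\begin{theorem}\label{cubature}
Fix $k$. Let $F_1,\dots,F_M:[0,1]^k\to[-1,1]$ be semialgebraic functions, not necessarily continuous, and let $b\geq1$ be an integer. In time polynomial in $b$ and in the total size of the $F_i$, one can compute finitely many pairs $(x_l,w_l)\in[0,1]^k\times[0,1]$, each given as the only solution of a formula, such that
$$
\Big|\int_{[0,1]^k}F_i(x)\dd x-\sum_lw_lF_i(x_l)\Big|\leq2^{-b},\qquad i=1,\dots,M.
$$
\end{theorem}
\begin{proof}
We argue by induction on $k$, the case $k=0$ being trivial. Write $x=(x',y)\in\R^{k-1}\times\R$, and let $r$ and $(s_l,\omega_l)$ be given by Lemma \ref{rule} with $b+1$ in place of $b$.\smallskip

\emph{Step 1. A decomposition on which the rule applies.} Let $\mathcal F$ be the family of the polynomials $P(x',y,z)$ that appear in the formulas for the graphs of the $F_i$, together with their derivatives of all orders in $z$. For $P\in\mathcal F$ define $P^{[1]}:=-P_y$ and
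$$
P^{[j+1]}:=P_z\big(P_zP^{[j]}_y-P_yP^{[j]}_z\big)-(2j-1)P^{[j]}\big(P_zP_{zy}-P_yP_{zz}\big),
$$
where subscripts denote partial derivatives. If $F$ is continuous on an open set, and $P=0$ and $P_z\neq0$ on its graph, then $F$ is analytic and implicit differentiation gives
\begin{equation}\label{implicit}
\partial_y^jF=P^{[j]}/P_z^{2j-1}\quad\mbox{on the graph of }F.
\end{equation}
We may assume that $P$ has integer coefficients. Each step of the recursion then adds a polynomially bounded amount to the degree and to the length of the coefficients, so $P^{[r+1]}$ is computed in polynomial time. We apply Theorem \ref{collins}(ii), in $\R^{k+1}$, to all the polynomials $P$ and $P^{[r+1]}$ with $P\in\mathcal F$.

The graph of each $F_i$ is a union of cells. Hence $[0,1]^k$ is a union of cells of the underlying decomposition of $\R^k$. The open ones, say $L$ in number, cover it up to a null set. Let
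$$
\cell=\{(x',y)\ ;\ x'\in\cell',\ a_-(x')<y<a_+(x')\}
$$
be one of them. The graph of $F_i$ over $\cell$ is a single cell $\Sigma$, and $F_i$ is continuous on $\cell$. Some nonzero polynomial of $\mathcal F$ vanishes on $\Sigma$, since otherwise the graph of $F_i$ would have an interior point. Its derivatives in $z$ cannot all vanish on $\Sigma$, since it would then vanish on the open set $\cell\times\R$. As signs are constant on $\Sigma$, there is $P\in\mathcal F$ with $P=0$ and $P_z\neq0$ everywhere on $\Sigma$. By \eqref{implicit}, $\partial_y^{r+1}F_i$ has a constant sign on $\cell$. Thus Lemma \ref{rule} applies, after an affine change of variable, to $F_i(x',\cdot)$ on $(a_-(x'),a_+(x'))$, for every $x'\in\cell'$.\smallskip

\emph{Step 2. Reduction of the dimension.} For $x'\in\cell'$ set $y_l(x'):=a_-(x')+s_l(a_+-a_-)(x')$ and
$$
F_i^{\cell,l}(x'):=(a_+-a_-)(x')\,F_i(x',y_l(x')),
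$$
and set $F_i^{\cell,l}:=0$ on the rest of $[0,1]^{k-1}$. By Step 1 and Fubini's theorem,
\begin{equation}\label{fubini}
\Big|\int_{[0,1]^k}F_i\dd x-\sum_{\cell}\sum_l\omega_l\int_{[0,1]^{k-1}}F_i^{\cell,l}\dd x'\Big|\leq2^{-b-1}.
\end{equation}
We do not add up the functions $F_i^{\cell,l}$, because their sum could have exponential degree. Each of them takes values in $[-1,1]$, and its graph is obtained from the formulas for $\cell$ and $F_i$ with a bounded number of quantified variables. Theorem \ref{collins}(i) gives a formula for it in polynomial time.

For each pair $(\cell,l)$ we apply the induction hypothesis to $F_1^{\cell,l},\dots,F_M^{\cell,l}$, with error at most $2^{-b-1}/L$. Among the resulting pairs $(x',w')$ we discard those with $x'\notin\cell'$. Each of the others gives the node $(x',y_l(x'))$, with weight $w'\omega_l(a_+-a_-)(x')$. Since $\sum_l\omega_l=1$, this adds at most $2^{-b-1}$ to the error in \eqref{fubini}. We have made polynomially many calls in dimension $k-1$, on inputs of polynomial size, so the total time is polynomial.
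\end{proof}

The cubature will be used once per round, and its output will enter the next round. We therefore need the size of the output to be independent of the size of the input. This is achieved by the classical reduction of the number of nodes, as in Tchakaloff's theorem \cite{Tch}.

\begin{corollary}\label{compress}
Let $v:Q\to\vel$ be semialgebraic, let $\tilde\rho\leq C$ be a polynomial probability density on $Q$, and let $N,n\geq1$ be integers. In time polynomial in $N$, $n$ and the sizes of $v$ and $\tilde\rho$, one can compute a probability measure $\nu$ on $W$ with the following properties.\smallskip\\
{\rm(i)} It has at most $(N+1)^{2d}$ atoms. Their coordinates and masses are dyadic numbers with $O(n+N^2)$ digits, and each atom is within $2^{-n}$ of the graph of $v$.\smallskip\\
{\rm(ii)} For every real polynomial $P$ of degree at most $N$,
$$
\Big|\int_WP\dd\nu-\int_QP(x,v(x))\tilde\rho(x)\dd x\Big|\leq2^{-n}\|P\|_{L^\infty(W)} .
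$$
\end{corollary}
\begin{proof}
By \eqref{markov} at $0\in W$, the absolute values of the coefficients of $P$ add up to at most $\exp(4dN^2)\|P\|_{L^\infty(W)}$. It is thus enough to approximate the integrals of the monomials with $n+O(N^2)$ digits.

Apply Theorem \ref{cubature} to the functions $x\mapsto\tilde\rho(x)(x,v(x))^\alpha$, $|\alpha|\leq N$, divided by a common bound $2^{O(N)}$. This gives a positive measure with masses $w_l\tilde\rho(x_l)$ at the points $(x_l,v(x_l))$. Its total mass is close to one, since $\alpha=0$ is included. Round the points to dyadic points of $W$ with $n+O(N^2)$ digits, and replace the masses by sufficiently close nonnegative rationals with sum one.

The nonnegative mass vectors on these points that have the same moments up to degree $N$ form a nonempty polytope, defined by at most $(N+1)^{2d}$ equations. A vertex has at most that many nonzero entries, and it is found in polynomial time by linear programming \cite{Sch}. Finally, round its entries to $n+O(N^2)$ digits, keeping them nonnegative with sum one.
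\end{proof}

\section{First order MFG as limits of finite populations}\label{finite}

We now specify how the data are given to the algorithm. Below, $n_0$ is a sufficiently large constant.\medskip\\
{\bf(H3)} We are given integers $n\geq n_0$ and $D\geq1$, and rational polynomials $\tilde\ell$, $\tilde K_h$, $\tilde\Phi_h$ ($h=f,g$) and $\tilde\rho$ of degree at most $D$, such that each of the quantities
$$
\|\tilde\ell-\ell\|_{C^3(B_R)},\quad\|\tilde K_h-K_h\|_{C^3(B_R\times Z\times B_R)},\quad\|\tilde\Phi_h-\Phi_h\|_{C^3(B_R\times Z\times\Lambda)},\quad\|\tilde\rho-\rho\|_{L^\infty(Q)}
$$
is at most $\delta:=2^{-n}$.\medskip

We denote by $S$ the sum of $n$, $D$ and the sizes of these polynomials. Adding $\delta$ to $\tilde\rho$ and normalizing, we may assume that $\tilde\rho$ is a probability density on $Q$ with $\|\tilde\rho-\rho\|_\infty\leq C\delta$. Let $\tilde f$, $\tilde g$ and $\tilde J$ be defined like $f$, $g$ and $J$, but from the polynomial data. The couplings $\tilde f$ and $\tilde g$ need not be monotone. For every probability measure $\mu$ on $B_R$ we have
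\begin{equation}\label{dataerror}
\|\tilde h(\cdot,\mu)-h(\cdot,\mu)\|_{C^1(B_R)}\leq C\delta,\qquad h=f,g.
\end{equation}
The expression $\tilde f(x,\mu)$ also makes sense when $x\in\CC^d$ and $\mu$ is a finitely supported measure on $\CC^d$.

\begin{lemma}\label{complex}
Let $\sigma:=cD^{-2}$, where $c<1$ is a sufficiently small rational constant, and let $\Omega$ be the open $\sigma$-neighbourhood of $B_R$ in $\CC^d$. For every finitely supported probability measure $\mu$ on $\Omega$, the vector field
$$
\mathbf b(Y,V,\mu):=\big(V,\ \nabla^2\tilde\ell(V)^{-1}\nabla_x\tilde f(Y,\mu)\big)
$$
is holomorphic, bounded by $C$ and $C$-Lipschitz with respect to $(Y,V)\in\Omega\times\Omega$.
\end{lemma}
\begin{proof}
The polynomials $\tilde\ell$, $\tilde K_f$, $\tilde\Phi_f$ and their derivatives up to order three are bounded by $C$ on the boxes in {\bf(H3)}. By \eqref{markov}, they are bounded by $C$ on the complex $D^{-2}$-neighbourhoods of these boxes. Hence, for $x,y\in\Omega$ and $z\in Z$, the point $\tilde K_f(x,z,y)$ is within $C\sigma$ of $\Lambda$. By convexity, so is its average with respect to $\mu$. If $c$ is small, then $C\sigma<D^{-2}$, and the chain rule bounds the first two derivatives of $\tilde f(\cdot,\mu)$ on $\Omega$. For $V\in\Omega$, the matrix $\nabla^2\tilde\ell(V)$ is within $C(\sigma+\delta)$ of a value of $\nabla^2\ell$, so it has a bounded inverse. The result follows, since $\Omega$ is convex.
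\end{proof}

For $0<\tau\leq1$, consider the open ellipse
$$
E_\tau:=\{(1+\cos\vartheta)/2\ ;\ \vartheta\in\CC,\ |\mathrm{Im}\,\vartheta|<\tau\}=\{t\in\CC\ ;\ |t|+|t-1|<\cosh\tau\}.
$$
It is convex, it contains the open $\tau^2/4$-neighbourhood of $[0,1]$, and it is contained in the $\tau$-neighbourhood of $[0,1]$.

\begin{definition}
A finite population is a probability measure $\hat\xi=\sum_lw_l\delta_{\gamma_l}$ on $\Gamma$, with finitely many rational weights $w_l$ and polynomial curves $\gamma_l$ with rational coefficients. A polynomial curve $\gamma$ is $\tau$-regular if $\gamma([0,1])\subseteq B_R$ and $\gamma(E_\tau)\subseteq\Omega$. A finite population is $\tau$-regular if all its curves are.
\end{definition}

For complex $t$ we write $\hat\xi(t):=\sum_lw_l\delta_{\gamma_l(t)}$. The next lemma shows that the candidates for a best response to a $\tau$-regular population are holomorphic in the same ellipse. The bounds do not depend on the number of curves or on their degrees.

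\begin{lemma}\label{flow}
Let $\tau_0:=c\sigma$, where $c<1$ is a sufficiently small rational constant, and let $W'$ be the open $\tau_0$-neighbourhood of $W$ in $\CC^{2d}$. If $\hat\xi$ is $\tau$-regular, with $\tau\leq\tau_0$, then the solution $(\tilde Y,\tilde V)(t,x,v)$ of
\begin{equation}\label{ELpoly}
\partial_t(\tilde Y,\tilde V)=\mathbf b(\tilde Y,\tilde V,\hat\xi(t)),\qquad(\tilde Y,\tilde V)(0,x,v)=(x,v),
\end{equation}
is holomorphic on $E_\tau\times W'$ and stays within $\sigma/2$ of $B_{R-1}\times B_{R-1}$. On $[0,1]\times W$ it is within $C\delta$ of the solution of \eqref{EL} with $\xi=\hat\xi$ and the same initial condition.
\end{lemma}
\begin{proof}
By Lemma \ref{complex}, the right hand side of \eqref{ELpoly} is holomorphic on $E_\tau\times\Omega\times\Omega$, bounded by $C$, and $C$-Lipschitz in the state. The last assertion follows from {\bf(H3)}, \eqref{dataerror} and Gronwall's lemma. In particular the real solutions stay in $B_{R-1}\times B_{R-1}$. By Gronwall's lemma again, for $(x,v)\in W'$ the solution exists on $[0,1]$, depends holomorphically on $(x,v)$, and stays within $C\tau_0$ of this box.

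For $t_0\in[0,1]$, Picard's iteration started at $t_0$ extends the solution holomorphically to the convex set $E_\tau\cap\{|t-t_0|<2\tau\}$, on which it moves by at most $C\tau$. If $c$ is small, it stays within $\sigma/2$ of the box. These convex sets cover $E_\tau$. If two of them meet, their intersection is connected and contains the midpoint of their centres, where the two solutions coincide. Hence the extensions agree.
\end{proof}

With $\lambda$ as in Proposition \ref{linear}, we fix the number of rounds and a decreasing sequence of ellipses:
$$
j^*:=2n/\lambda,\qquad a:=\tau_0/(j^*+2),\qquad\tau_j:=\tau_0-ja\quad(0\leq j\leq j^*+1).
$$
Note that $1/\tau_j\leq1/a\leq CnD^2$.

\begin{lemma}\label{shooting}
Let $\hat\xi$ be a $\tau_j$-regular finite population, with $j\leq j^*$. In time polynomial in $S$ and in the size of $\hat\xi$, one can compute a rational polynomial map $X(t,x,v)$ with the following properties.\smallskip\\
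{\rm(i)} The size of $X$ is bounded by a polynomial in $n$ and $D$ alone.\smallskip\\
{\rm(ii)} For $(x,v)\in W$, the curve $X(\cdot,x,v)$ starts at $x$ and is $\tau_{j+1}$-regular. On $[0,1]$, the pair $(X,\partial_tX)$ takes values in $B_R\times B_R$ and is within $C\delta$ of the solution of \eqref{EL} with $\xi=\hat\xi$ starting at $(x,v)$.
\end{lemma}
\begin{proof}
\emph{Step 1. Values of the flow.} We claim that, at a rational point of $[0,1]\times W$, the solution of \eqref{ELpoly} can be computed to any number of digits in polynomial time. We use the Taylor method, as in \cite{MM}. The right hand side of \eqref{ELpoly} is a polynomial in $(t,Y,V)$, which we compute exactly, divided by $\Delta:=\det\nabla^2\tilde\ell(V)$. As in \eqref{implicit}, the $k$-th time derivative of a solution is a polynomial in $(t,Y,V)$ divided by $\Delta^{2k-1}$. This polynomial is computed in time polynomial in $k$, $S$ and the size of $\hat\xi$.

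By Picard's iteration, the solution through a point of $B_R\times B_R$ at a time $t_0\in[0,1]$ is holomorphic and bounded by $C$ for $|t-t_0|<\tau_j^2/4$. A Taylor step of order $k$ and length at most $\tau_j^2/8$, followed by rounding to $k$ digits, thus has an error at most $C2^{-k}$. We need $O(\tau_j^{-2})$ steps. The flow is $C$-Lipschitz, so the total error is at most $C\tau_j^{-2}2^{-k}$. When this is less than one, the computed points stay in $B_R\times B_R$. The claim follows.\smallskip

\emph{Step 2. Interpolation.} Expand $\tilde V=\sum_\alpha c_\alpha T_\alpha$ in tensor products of Chebyshev polynomials of the box $[0,1]\times W$, where $\alpha=(\alpha_0,\alpha')$ and $\alpha_0$ is the degree in $t$. We use two standard facts (see \cite[Chapters 4 and 8]{Tre}), in each variable. First, since $\tilde V$ is holomorphic and bounded on $E_{\tau_j}\times W'$, we have $|c_\alpha|\leq C\exp(-\tau_j\alpha_0-c\tau_0|\alpha'|)$. Second, interpolation at the $N+1$ Chebyshev points of each side leaves $T_\alpha$ unchanged if $\max_i\alpha_i\leq N$, and otherwise replaces it by some $T_{\bar\alpha}$ with $\bar\alpha_i\leq\alpha_i$ for all $i$.

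On $E_{\tau_{j+1}}\times W$ we have $|T_\alpha|\leq\exp(\tau_{j+1}\alpha_0)$. On this set the interpolation error is therefore at most
$$
C\sum_{\max_i\alpha_i>N}\exp(-ca|\alpha|)\leq Ca^{-2d-1}\exp(-caN).
$$
This is less than $\frac12\min(\delta,\sigma/8)$ for some $N$ polynomial in $n$ and $D$. The coefficients of the interpolant in the monomial basis are explicit linear combinations of the nodal values, with factors bounded by $2^{O(N)}$. By Step 1, applied at rational points close to the nodes, we can compute them with $O(N+n)$ digits. We obtain a rational polynomial $\hat V$, of size polynomial in $n$ and $D$, such that $|\hat V-\tilde V|\leq\min(\delta,\sigma/8)$ on $E_{\tau_{j+1}}\times W$.

Set $X(t,x,v):=x+\int_0^t\hat V(s,x,v)\dd s$. Since $|t|\leq2$ on the ellipse, $|X-\tilde Y|\leq\min(2\delta,\sigma/4)$ on the same set. Assertion (ii) now follows from Lemma \ref{flow}.
\end{proof}

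We can now describe one round. Given a $\tau_j$-regular finite population $\hat\xi$, we do the following.
\begin{itemize}
\item[(a)] Compute $X$ by Lemma \ref{shooting}, and then, exactly, the polynomial $A(x,v):=\tilde J(X(\cdot,x,v),\hat\xi)$. Its degree is at most $N:=D^2\deg X$.
\item[(b)] For $x\in Q$, let $v(x)$ be the lexicographically smallest minimizer of $A(x,\cdot)$ on $\vel$. Compute a formula for this function by Theorem \ref{collins}(i).
\item[(c)] Compute the measure $\nu$ of Corollary \ref{compress} for $v$, $\tilde\rho$, $N$ and $n$. Let $\hat\eta$ be its image by $(x,v)\mapsto X(\cdot,x,v)$.
\end{itemize}
For the analysis we also set $\gamma_x:=X(\cdot,x,v(x))$, and we let $\eta\in\mes_{m_0}(\Gamma)$ be the image of $m_0$ by $x\mapsto\gamma_x$.

\begin{proposition}\label{round}
The round takes a time polynomial in $S$ and in the size of $\hat\xi$. The finite population $\hat\eta$ is $\tau_{j+1}$-regular, and its size is bounded by a polynomial in $n$ and $D$ alone. Moreover:\smallskip\\
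{\rm(i)} For all $x\in Q$, both $\min_{\vel}A(x,\cdot)$ and $J(\gamma_x,\hat\xi)$ are within $C\delta$ of $u_{\hat\xi}(x)$.\smallskip\\
{\rm(ii)} For all $t\in[0,1]$ and every real polynomial $P$ on $\R^d$ of degree at most $D$,
\begin{equation}\label{moments}
\Big|\int P\dd\big(\hat\eta(t)-\eta(t)\big)\Big|\leq C\delta\|P\|_{L^\infty(B_R)} .
\end{equation}
{\rm(iii)} Every curve $\gamma$ of $\hat\eta$ satisfies $J(\gamma,\hat\xi)\leq u_{\hat\xi}(\gamma(0))+C\delta$, and $|J(\hat\eta,\hat\xi)-\int u_{\hat\xi}\dd m_0|\leq C\delta$.
\end{proposition}
\begin{proof}
The assertions on time, regularity and size follow from Lemma \ref{shooting}, Theorem \ref{collins} and Corollary \ref{compress}. By {\bf(H3)} and \eqref{dataerror},
\begin{equation}\label{AJ}
|A(x,v)-J(X(\cdot,x,v),\hat\xi)|\leq C\delta\qquad\forall\,(x,v)\in W,
\end{equation}
and in particular $|A|\leq C$ on $W$. A minimizer of $J(\cdot,\hat\xi)$ starting at $x\in Q$ solves \eqref{EL}, with an initial velocity $v^*\in\vel$. By Lemma \ref{shooting}(ii), it is within $C\delta$ of $X(\cdot,x,v^*)$ in $C^1([0,1])$. Therefore
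$$
u_{\hat\xi}(x)\leq J(\gamma_x,\hat\xi)\leq A(x,v(x))+C\delta\leq A(x,v^*)+C\delta\leq u_{\hat\xi}(x)+C\delta,
$$
which proves (i). For (ii), apply Corollary \ref{compress}(ii) to $P(X(t,\cdot,\cdot))$ and use $\|\tilde\rho-\rho\|_\infty\leq C\delta$. The same argument applied to $A$, together with \eqref{AJ} and (i), gives the second part of (iii). Finally, each atom of $\nu$ is within $\delta$ of some point $(x,v(x))$, and the flow of \eqref{EL} is $C$-Lipschitz. By Lemma \ref{shooting}(ii), each curve of $\hat\eta$ is thus within $C\delta$ of some $\gamma_x$ in $C^1([0,1])$. The first part of (iii) follows from (i), since $u_{\hat\xi}$ is $C$-Lipschitz.
\end{proof}

\subsection{Convergence and complexity analysis}

To start the procedure, apply Corollary \ref{compress} with $v\equiv0$ and $N=D$, and let $\hat\xi_0$ be the image of $\nu$ by the map sending $(x,v)$ to the constant curve $x$. This population is $\tau_0$-regular. For $j=0,\dots,j^*$, let $\hat\eta_j$ be the result of the round (a)-(c) applied to $\hat\xi_j$, and set
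\begin{equation}\label{algorithm}
\hat\xi_{j+1}:=(1-\lambda)\hat\xi_j+\lambda\hat\eta_j .
\end{equation}
By Proposition \ref{round}, each $\hat\xi_j$ is $\tau_j$-regular, so the procedure is well defined. Its output consists of the objects $X$, $A$, $v$ and $\hat\eta$ of the last round. We can now prove the main result of this article.

\begin{theorem}\label{main}
Assume {\bf(H1)}-{\bf(H3)}. Let $\xi^*$ be the MFG equilibrium, let $u:=u_{\xi^*}$ and $m(t):=\xi^*(t)$, and let $\gamma^*_x$ be the equilibrium trajectory starting at $x$. The procedure \eqref{algorithm} uses at most $CS^{k}$ bit operations, where $k$ depends only on $d$ and $d'$. With $\varepsilon:=2^{-n/2}$, its output has the following properties.\smallskip\\
{\rm(i)} The optimal cost and the trajectories satisfy
$$
\sup_{x\in Q}\Big|\min_{\vel}A(x,\cdot)-u(x)\Big|\leq C\varepsilon,\qquad
\int_Q\|X(\cdot,x,v(x))-\gamma_x^*\|_\infty\dd m_0(x)\leq C\varepsilon .
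$$
In particular, for every $t$, the image of $m_0$ by $x\mapsto X(t,x,v(x))$ is within $C\varepsilon$ of $m(t)$ for the distance $d_1$.\smallskip\\
{\rm(ii)} The finite population $\hat\eta$ has at most $C(nD)^k$ curves. For all $t\in[0,1]$, $h=f,g$, and every real polynomial $P$ of degree at most $D$,
$$
\|h(\cdot,\hat\eta(t))-h(\cdot,m(t))\|_{L^\infty(B_R)}\leq C\varepsilon,\qquad
\Big|\int P\dd\big(\hat\eta(t)-m(t)\big)\Big|\leq C\varepsilon\|P\|_{C^1(B_R)} .
$$
{\rm(iii)} The population $\hat\eta$ is an approximate equilibrium with almost the right average cost. Namely, each of its curves satisfies $J(\gamma,\hat\eta)\leq u_{\hat\eta}(\gamma(0))+C\varepsilon$, and $|J(\hat\eta,\hat\eta)-\int u\dd m_0|\leq C\varepsilon$.
\end{theorem}
\begin{proof}
The sizes of $\hat\xi_0$ and of all the $\hat\eta_j$ are bounded by one polynomial in $n$ and $D$. The population $\hat\xi_j$ is a convex combination of $j+1=O(n)$ of them, with dyadic coefficients of $O(n)$ digits. Its size is thus polynomial in $n$ and $D$, uniformly in $j$. There are $O(n)$ rounds, and Proposition \ref{round} gives the bounds on the time and on the number of curves.

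To estimate the error, we compare \eqref{algorithm} with a fictitious play in the continuous game. Let $\xi_0\in\mes_{m_0}(\Gamma)$ be carried by constant curves, let $\eta_j$ be the measure $\eta$ of round $j$, and set $\xi_{j+1}:=(1-\lambda)\xi_j+\lambda\eta_j$. Inequality \eqref{moments} holds for the pair $(\hat\xi_0,\xi_0)$ and for each pair $(\hat\eta_j,\eta_j)$. It is preserved by convex combinations, so it holds for $(\hat\xi_j,\xi_j)$ with the same constant. All the time marginals of these measures are supported in $B_R$. Taking for $P$ the components of $\tilde K_h(x,z,\cdot)$, and using {\bf(H3)} and \eqref{coupling}, we get
\begin{equation}\label{shadow}
|h(x,\hat\xi_j(t))-h(x,\xi_j(t))|+|h(x,\hat\eta_j(t))-h(x,\eta_j(t))|\leq C\delta\qquad\forall\,x\in B_R,\ t\in[0,1],\ h=f,g.
\end{equation}
The curves $\gamma_x$, and all the optimal curves starting in $Q$, stay in $B_R$. Hence \eqref{shadow} and Proposition \ref{round}(i) imply $G(\eta_j,\xi_j)\leq C\delta$ for every $j$. Since $\exp(-\lambda j^*/2)\leq\delta=\varepsilon^2$, Proposition \ref{linear} gives
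$$
d_1(\xi_{j^*},\xi^*)\leq C\varepsilon,\qquad G(\eta_{j^*},\xi^*)\leq C\varepsilon^2 .
$$
By Lemma \ref{growth}, we obtain the second estimate in (i) and $d_1(\eta_{j^*},\xi^*)\leq C\varepsilon$. The latter, together with \eqref{lip}, \eqref{shadow} and \eqref{moments}, proves (ii).

By \eqref{lip}, \eqref{shadow} and (ii), the couplings generated by $\hat\xi_{j^*}$, $\hat\eta$ and $\xi^*$ differ by at most $C\varepsilon$ on $B_R$. The same is then true for the corresponding costs of any curve in $B_R$, and for the optimal costs on $Q$. The first estimate in (i) and assertion (iii) now follow from Proposition \ref{round}(i) and (iii).
\end{proof}

It remains to express $S$ in terms of the regularity of the data. A smooth function $\psi$ on a box is \emph{Gevrey} of order $s\geq1$ if $\|\partial^\alpha\psi\|_\infty\leq M^{|\alpha|+1}(\alpha!)^s$ for some $M$ and all $\alpha$. For $s=1$ these are the analytic functions, and the standard compactly supported mollifier is Gevrey of order $2$. We say that $\psi$ \emph{can be evaluated in polynomial time} if its value at a dyadic point with $b$ digits can be computed with error $2^{-b}$ in time polynomial in $b$.

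\begin{corollary}\label{gevrey}
Assume {\bf(H1)}-{\bf(H2)}, and suppose that $\ell$, $K_f$, $K_g$, $\Phi_f$, $\Phi_g$ and $\rho$ can be evaluated in polynomial time on the boxes appearing in {\bf(H3)}. For $0<\varepsilon<1/2$, consider the task of computing $X$, $A$, $v$ and $\hat\eta$ which satisfy the error estimates of Theorem \ref{main} with $\varepsilon$ in place of $C\varepsilon$.\smallskip\\
{\rm(i)} If these functions are Gevrey on those boxes, the task can be done in $O(\log^{k'}(1/\varepsilon))$ bit operations, for some $k'$ independent of $\varepsilon$. In particular, $\hat\eta$ has $O(\log^{k'}(1/\varepsilon))$ curves.\smallskip\\
{\rm(ii)} If they are $C^\infty$ on those boxes, it can be done in $O(\varepsilon^{-\theta})$ bit operations, for every $\theta>0$.\smallskip\\
The exponent $k'$ and the implied constants depend on the data and, in {\rm(ii)}, the constant depends on $\theta$.
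\end{corollary}
\begin{proof}
Take $n=2\log_2(1/\varepsilon)+O(1)$ and let $\psi$ be one of the data. Its Chebyshev coefficients $c_\alpha$ are, up to bounded factors, the Fourier coefficients of the periodic function obtained by substituting a cosine for each rescaled variable. This function is Gevrey of the same order $s$ in case (i), and $C^\infty$ in case (ii). Thus $|c_\alpha|\leq M\exp(-|\alpha|^{1/s}/M)$ for some $M$ in case (i), and $c_\alpha$ decays faster than any power of $|\alpha|$ in case (ii).

By Markov's inequality, $\|T_\alpha\|_{C^3}\leq C(1+|\alpha|)^6$. As in the proof of Lemma \ref{shooting}, the interpolant of degree $N$ in each variable therefore has a $C^3$ error at most $C\sum_{\max_i\alpha_i>N}|c_\alpha||\alpha|^6$. This is less than $2^{-n-1}$ for some $N=O(n^s)$ in case (i), and for some $N=O(2^{\theta'n})$, with $\theta'>0$ arbitrary, in case (ii). The coefficients of the interpolant are computed with $n+O(N)$ digits in time polynomial in $n$ and $N$. Hence {\bf(H3)} holds with $S$ polynomial in $n$ and $N$. We conclude by Theorem \ref{main}, choosing $\theta'$ small enough in case (ii).
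\end{proof}

\begin{remark}
{\rm(i)} The output describes the equilibrium in two ways. The pair $(X,v)$ gives a strategy for every agent and is accurate for the distance $d_1$. By Theorem \ref{collins}, this strategy and the cost $\min_{\vel}A(x,\cdot)$ can be evaluated at any rational $x$, to any number of digits, in polynomial time. The finite population $\hat\eta$ is accurate for the couplings and for smooth observables. It is not claimed to be accurate for $d_1$, since approximating $m_0$ within $\varepsilon$ for this distance takes at least $c\varepsilon^{-d}$ atoms.\smallskip\\
{\rm(ii)} The average cost in Theorem \ref{main}{\rm(iii)} is the quantity considered in Proposition \ref{lower}. For the analytic games of that proposition, a discrete initial distribution fixed in advance needs at least $c\varepsilon^{-1/2}$ atoms to give it with error $\varepsilon$. When the initial positions are recomputed during the fictitious play, a power of $\log(1/\varepsilon)$ is enough.
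\end{remark}

\end{document}
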